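\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\newcommand{\Om}[1]{\Omega^{(#1)}}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}

\begin{document}

\title{A short proof of the condition number bound for the All-Floating IETI method with normalized constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The All-Floating IETI method of Bosy, Montardini, Sangalli and Tani solves multi-patch isogeometric elasticity problems with inexact local solvers. We give a short proof of their condition number bound $C(1+\log(H/h))^2$. All logarithms come from one Hardy inequality. No fractional Sobolev spaces, discrete extension theorems, or face, edge and vertex lemmas are needed. The proof applies in every dimension $d\ge2$ to shape-regular patches and boundary partitions, quasi-uniform meshes, and local, well-conditioned constraints. We require that the constraints be normalized and that the interfaces be matching or evenly refined. The original statement omits these two conditions, and we show that it fails if either is dropped. We also prove the estimates for the Fast Diagonalization local solvers, uniformly in $h$ and $H$. Three of their four constants are independent of the spline degree; the fourth is not.

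\vskip1mm\noindent
\textbf{Keywords:} Isogeometric Analysis, FETI, IETI, inexact solvers, Hardy inequality.
\end{abstract}

\section{Introduction}

In Isogeometric Analysis \cite{HCB}, a complicated domain is assembled from tensor-product spline patches. These are natural subdomains for the Finite Element Tearing and Interconnecting (FETI) method \cite{FR}, whose isogeometric form is called IETI \cite{KPJT}.

This work concerns the All-Floating IETI method for compressible elasticity of Bosy, Montardini, Sangalli and Tani \cite{BMST}. As in \cite{DHK,OS}, Lagrange multipliers enforce the Dirichlet conditions as well as continuity. Every local problem therefore keeps its tensor structure and can be preconditioned by Fast Diagonalization (FD) \cite{SaTa}. The main theorem of \cite{BMST} bounds the condition number of the preconditioned saddle point system by $C(1+\log(H/h))^2$. For its proof, the authors refer to the finite element analysis of Klawonn and Widlund \cite[Lemmas 13, 14, Theorem 15]{KW00}.

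The established route to such bounds \cite{MT,KW01,TW,Pe} identifies the Schur complement energy with an $H^{1/2}$ seminorm by a discrete extension theorem. It then splits a jump into face, edge and vertex terms, and estimates each by its own lemma. For splines these tools have to be rebuilt, as is done for dual-primal methods in \cite{ScTa}. Later work covers elasticity \cite{SoTa}, inexact solvers \cite{MSSTT} and nested interfaces \cite{TT}. These dual-primal analyses track the degree $p$, which the theorem of \cite{BMST} does not.

We replace those tools by one observation, Lemma~\ref{l:local}. Up to an error controlled by the Poincar\'e inequality, a matrix that couples only nearby coefficients acts as multiplication by its patchwise row sums. For the matrix $B^TB$ of the method, these sums jump only near a set of codimension two. A Hardy inequality bounds the cost of such jumps. The argument is the same in all dimensions, for matching and nested meshes, and for Dirichlet conditions on part of a face.

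The statement of \cite{BMST} needs to be made precise, since it prescribes the kernel of the constraint matrix $B$ but not its entries. With the unnormalized entries $0,\pm1$, the condition number can grow at least like $\log^3(H/h)$. On unevenly nested meshes it can grow at least like $(H/h)^{1/2}$. So the bound cannot be proved in that generality. We prove it under the usual regularity hypotheses (Assumption~\ref{a:geo}), for constraints that exclude these two situations (Assumption~\ref{a:B}).

Several ingredients are borrowed. Cutoff functions whose gradient is inverse to the distance from the wire basket appear in \cite{DSW}. Extension from neighbouring subdomains replaces trace norms in \cite{KRW}. Lemma~\ref{l:hardy} is a truncated form of the classical Hardy--Leray inequality. The orthogonality argument for the coarse space and the correction used in the lower bound follow the pattern of \cite{MT}. The saddle point algebra is standard \cite{RW}. Our contribution is the proof through Lemma~\ref{l:local}, together with the counterexamples.

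Sections~\ref{s:pre} and~\ref{s:model} fix the notation and list the classical facts we use. Section~\ref{s:method} recalls the method and states the theorem, which Section~\ref{s:est} proves. Section~\ref{s:loc} treats the local solvers, Section~\ref{s:ex} gives the counterexamples, and Section~\ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}

\subsection{B-splines}

On $\widehat\Omega=(0,1)^d$, $d\ge2$, we use tensor-product B-splines of degree $p\ge1$. The knot vectors are open, and interior knots have multiplicity at most $p$. Each B-spline has a Greville point, with coordinates of the form $(\xi_{i+1}+\dots+\xi_{i+p})/p$. The B-splines that do not vanish on a face of $\widehat\Omega$ are those whose Greville point lies on it. Their traces are the B-splines of that face.

\subsection{Multi-patch domains}

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, divided into non-overlapping patches $\Om k=\mathcal F^{(k)}(\widehat\Omega)$. The components of $\mathcal F^{(k)}$ belong to the spline space of the patch. The boundary consists of a Dirichlet part $\partial\Omega_D$ of positive measure and a Neumann part $\partial\Omega_N$.

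Let $H$ be the largest patch diameter. In the ratio $H/h$ we read $h$, as usual, as the physical mesh-size, that is, $H$ times the largest knot span. Put
\[
L:=1+\log(H/h).
\]
The constants hidden in $\lesssim$ and $\simeq$ may depend on $d$, $p$, the Lam\'e coefficients and the constants in our hypotheses. They do not depend on $h$, $H$ or the number of patches.

\begin{ass}\label{a:geo}
\leavevmode
\begin{enumerate}
\item[(a)] All non-empty knot spans have length $\simeq h/H$.
\item[(b)] After dilation by $1/H$, the maps $\mathcal F^{(k)}$ are uniformly bi-Lipschitz and the patches are uniformly Lipschitz domains.
\item[(c)] A face of a patch either is a face of a second patch or lies in $\partial\Omega$. In the first case the parametrizations match, and the knot vectors of one side equal or refine those of the other. In the second case the face consists of boundedly many Dirichlet and Neumann pieces, which are images of uniformly Lipschitz parameter domains of diameter $\simeq1$.
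\end{enumerate}
\end{ass}

A dilation does not change the spectra studied below, so \emph{we take $H=1$}. The closures of the shared faces and of the boundary pieces are called \emph{facets}. Let $\Sigma_k$ be the union of the relative boundaries of the facets of $\Om k$, and set
\[
\rho_k(x):=h+\operatorname{dist}(x,\Sigma_k).
\]
We write $l\sim k$ if some patch touches both $\Om k$ and $\Om l$; this includes $l=k$. By comparing volumes, only boundedly many patches lie within a bounded distance of a given one. Since $\Omega$ is Lipschitz, the patches around any point are connected through shared faces.

Let $\varphi_i$, $i\in I_k$, be the mapped B-splines of $\Om k$, with supports $\omega_i$ and mapped Greville points $x_i\in\omega_i$. The index sets $I_k$ are disjoint. The \emph{boundary indices} are those in $\Gamma_k:=\{i\in I_k:x_i\in\partial\Om k\}$. Within a patch the points $x_i$ are $\gtrsim h$ apart, and every point of $\partial\Om k$ is within $O(h)$ of some $x_i$ with $i\in\Gamma_k$.

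Let $\mathcal V_h$ be the space of fields $v=\sum_iv_i\varphi_i$ with $v_i\in\mathbb R^d$; no continuity between patches is imposed. We identify $v$ with its coefficient vector, whose Euclidean norm is $|v|$ and whose boundary part is $v_\Gamma$. We also set
\[
\|v\|_1^2:=\sum_k\|v\|^2_{H^1(\Om k)},\qquad \|v\|_{(k)}^2:=\sum_{l\sim k}\|v\|^2_{H^1(\Om l)}.
\]
We use the following basic properties of B-splines \cite{Sch}, the last being their local stability:
\begin{equation}\label{e:spl}
\sum_{i\in I_k}\varphi_i=1\ \text{ on }\Om k,\quad |\nabla\varphi_i|\lesssim h^{-1},\quad \operatorname{diam}\omega_i\lesssim h,\quad |\omega_i|\simeq h^d,\quad h^d|v_i|^2\lesssim\|v\|^2_{L^2(\omega_i)}.
\end{equation}
Applied on the patches and on their faces, together with the trace inequality, they give
\begin{equation}\label{e:norms}
h^d|v|^2\simeq\|v\|^2_{L^2(\Omega)},\qquad
h^{d-1}|v_\Gamma|^2\simeq\sum_k\|v\|^2_{L^2(\partial\Om k)}\lesssim\|v\|_1^2\lesssim h^{d-2}|v|^2 .
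\end{equation}
Finally, there are uniformly bounded extension operators $H^1(\Om k)\to H^1(\mathbb R^d)$ \cite{St}.

\section{Model problem and its discretization}\label{s:model}

Let $\mu>0$ and $\lambda\ge0$ be the Lam\'e coefficients and $\varepsilon$ the symmetric gradient. The block-diagonal stiffness matrix $A$ is defined by
\[
|v|_A^2:=v^TAv=\sum_k\int_{\Om k}2\mu|\varepsilon(v)|^2+\lambda(\nabla\cdot v)^2 .
\]
Given a load vector $f$, the discrete problem is to minimize $\frac12|v|_A^2-f^Tv$ over the continuous fields of $\mathcal V_h$ that vanish on $\partial\Omega_D$. We suppose that this space is not $\{0\}$.

The kernel of $A$ consists of the fields that are a rigid motion on each patch. Korn's inequalities (see, e.g., \cite{DM,TW}) state that every $u\in\mathcal V_h$ satisfies
\begin{equation}\label{e:korn}
u=w+r\ \text{ with }\ r\in\ker A,\ \ \|w\|_1\lesssim|u|_A,
\qquad\text{and}\qquad \|u\|_1^2\simeq|u|_A^2+\|u\|^2_{L^2(\Omega)} .
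\end{equation}
These constants do not depend on $p$. Moreover, if $s$ is a rigid motion of $\mathbb R^d$ and $F$ is a facet within a bounded distance of $\Om k$, then
\begin{equation}\label{e:rigid}
\|s\|_{H^1(\Om k)}\lesssim\|s\|_{L^2(F)} .
\end{equation}
Indeed, the zero set of a non-zero rigid motion has codimension at least two, so both sides are norms on a finite-dimensional space. The constant is uniform by the Arzel\`a--Ascoli theorem, because every facet contains a uniformly bi-Lipschitz image of a $(d-1)$-dimensional ball.

\section{All-Floating IETI method}\label{s:method}

The constraint matrix $B$ has full row rank, and its kernel is the space of continuous fields vanishing on $\partial\Omega_D$. It involves only boundary coefficients, so $Bv=B_\Gamma v_\Gamma$, and it acts in the same way on the $d$ components.

Call $i\in\Gamma_k$ \emph{regular} if $\operatorname{dist}(x_i,\Sigma_k)\ge c_0h$, where $c_0$ is a fixed constant that may be taken as large as we wish. On a shared face, continuity means $v_a=\sum_bT_{ab}v_b$. Here $a$ runs over the indices of the finer side, $b$ over those of the coarser side, and $T$ is the knot insertion matrix. The rows of $T$ sum to one.

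\begin{ass}\label{a:B}
\leavevmode
\begin{enumerate}
\item[(a)] The eigenvalues of $BB^T$ are $\simeq1$.
\item[(b)] The basis functions involved in a row of $B$ are all non-zero at some common point. Unless this point lies in $\overline{\partial\Omega_D}$, the row annihilates all continuous fields.
\item[(c)] Let $i$ be regular, with $x_i$ on the facet $F$. If $F$ is a Neumann facet, no row involves $i$. If $F$ is a Dirichlet facet, only the row $\pm v_i$ does. If $F$ is shared, the rows involving $i$ are exactly those that do so among
\[
\pm(1+\gamma_F)^{-1/2}\Big(v_a-\sum_bT_{ab}v_b\Big),
\]
where $\sum_aT_{ab}=\gamma_F$ for every regular index $b$ of the coarser side.
\end{enumerate}
\end{ass}

The factor $(1+\gamma_F)^{-1/2}$ is what we mean by \emph{normalized}, and the condition on the column sums is what we mean by \emph{evenly refined}.

On matching meshes $T=I$ and $\gamma_F=1$. The assumption then holds for every non-redundant choice of the usual rows scaled to unit length, namely $v_i$ and $(v_i-v_j)/\sqrt2$. Part (a) follows because $BB^T$ is block diagonal, with invertible blocks from a finite list.

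If uniform simple knots are refined $m$-fold, as in the non-conforming test of \cite{BMST}, integrating the knot insertion relation gives $\gamma_F=m^{d-1}$. On nested meshes, (a) follows from (b) when the entries are bounded and each row has an entry of modulus $\simeq1$ in a column used by no other row.

Let $\mathcal P_u$ and $\mathcal P_\chi$ be the Euclidean projections onto
\[
X:=\operatorname{range}A\qquad\text{and}\qquad Y:=(B\ker A)^\perp .
\]
The space $Y$ is denoted by $\ker G^T$ in \cite{BMST}. The method is MINRES on $X\times Y$, with operator and preconditioner
\begin{equation}\label{e:sys}
\mathcal A:=\begin{bmatrix}A&(\mathcal P_\chi B)^T\\ \mathcal P_\chi B&0\end{bmatrix},\qquad
\mathcal B^{-1}:=\begin{bmatrix}\mathcal P_uP_A^{-1}\mathcal P_u&\\&\mathcal P_\chi P_S\mathcal P_\chi\end{bmatrix}.
\end{equation}
The condition number $\kappa(\mathcal B^{-1}\mathcal A)$ is the ratio of the largest to the smallest modulus of an eigenvalue.

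Let $M$ be the mass matrix, and let $D_H$ multiply by $(\operatorname{diam}\Om k)^{-2}$ on the $k$-th patch. Let $S$ be the Schur complement of $A$ on the boundary indices, so that
\[
|v|_S^2:=v_\Gamma^TSv_\Gamma=\min\{|z|_A^2:z_\Gamma=v_\Gamma\}.
\]
The symmetric matrices $P_A$ and $P_S$ are required to satisfy
\begin{align}
a_0\,u^T(A+D_HM)u&\le u^TP_Au\le a_1\,u^T(A+D_HM)u&&\forall u\in X,\label{e:hA}\\
s_0\,|B^T\chi|_S^2&\le\chi^TP_S\chi\le s_1\,|B^T\chi|_S^2&&\forall\chi\in Y.\label{e:hS}
\end{align}
A bound on $X$ alone does not make $P_A$ invertible, so \eqref{e:sys} needs an interpretation, and we allow both natural ones. Either $P_A^{-1}$ is the inverse of $\mathcal P_uP_A\mathcal P_u$ on $X$, or it is the matrix inverse and \eqref{e:hA} holds on all of $\mathcal V_h$. The solvers of Section~\ref{s:loc} are of the second kind.

\begin{theorem}[{cf.\ \cite[Theorem 1]{BMST}}]\label{t:main}
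Let Assumptions~\ref{a:geo} and~\ref{a:B} hold. Let \eqref{e:hA}, in either interpretation, and \eqref{e:hS} hold with positive constants independent of $h$ and $H$. Then
\[
\kappa(\mathcal B^{-1}\mathcal A)\le C\Big(1+\log\frac Hh\Big)^2,
\]
with $C$ independent of $h$, $H$ and the number of patches.
\end{theorem}

\section{Spectral estimates}\label{s:est}

The first lemma is the only source of logarithms.

\begin{lemma}\label{l:hardy}
For $v\in H^1(\Om k)$ and any fixed $c>0$,
\[
\int_{\Om k}\frac{|v|^2}{\rho_k^2}\lesssim L^2\|v\|^2_{H^1(\Om k)},\qquad
\int_{\Om k\cap\{\rho_k\le ch\}}\frac{|v|^2}{h^2}\lesssim L\,\|v\|^2_{H^1(\Om k)} .
\]
\end{lemma}

\begin{proof}
Pull $v$ back to the cube and extend it with support in a fixed ball. The preimage of $\Sigma_k$ is covered by boundedly many Lipschitz graphs of codimension two. It suffices to treat each separately, and a shear flattens it to $\{0\}\times\mathbb R^{d-2}$. Use cylindrical coordinates $(t,\alpha,y)$ about this subspace. By density we may take $v$ smooth and zero for $t\ge R$, where $R\simeq1$. The Cauchy--Schwarz inequality along a ray gives
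\[
|v(t,\alpha,y)|^2\le\log\frac Rt\int_0^R|\partial_tv(\tau,\alpha,y)|^2\,\tau\,d\tau\qquad(0<t<R).
\]
Hence, for any weight $W(t)\ge0$,
\[
\int W|v|^2\le\|\nabla v\|^2_{L^2}\int_0^RW(t)\,t\log\frac Rt\,dt .
\]
The last integral is $O(L^2)$ for $W=(h+t)^{-2}$. It is $O(L)$ for $W=h^{-2}\mathbf 1_{t\le c'h}$ with $c'$ fixed.
\end{proof}

Consider a scalar matrix $Q=(Q_{ij})$ on the boundary indices, acting componentwise and extended by zero to the other indices. We call it \emph{local} if its entries are bounded and if $Q_{ij}\ne0$, with $i\in\Gamma_k$ and $j\in\Gamma_l$, implies $l\sim k$ and $|x_i-x_j|\lesssim h$. Its \emph{patchwise row sums} are $q_{il}:=\sum_{j\in\Gamma_l}Q_{ij}$. They are bounded, because each row has boundedly many non-zero entries.

\begin{lemma}\label{l:local}
Let $Q$ be local, let $v\in\mathcal V_h$, and fix a patch $\Om k$.
\begin{enumerate}
\item[(i)] Suppose that, for regular $i\in\Gamma_k$, the sum $q_{il}$ depends only on $l$ and on the facet containing $x_i$. Then there is a spline field $z$ on $\Om k$ with $z_i=(Qv)_i$ for $i\in\Gamma_k$ and $|z|_{H^1(\Om k)}\lesssim L\|v\|_{(k)}$.
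\item[(ii)] If $q_{il}=0$ for all regular $i\in\Gamma_k$ and all $l$, then $h^{d-2}\sum_{i\in\Gamma_k}|(Qv)_i|^2\lesssim L\|v\|^2_{(k)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\rho=\rho_k$, and let $v^l\in H^1(\mathbb R^d)^d$ be the extension of $v|_{\Om l}$. Sums over $l$ run over $l\sim k$. For $i\in I_k$, let $U_i$ be a ball about $x_i$ of radius $\simeq h$ that contains $\omega_i$ and every $\omega_j$ with $Q_{ij}\ne0$. These balls have bounded overlap.

Let $m$ be the mean of $v^l$ on $U_i$. If $j\in\Gamma_l$ and $Q_{ij}\neq0$, then \eqref{e:spl} and the Poincar\'e inequality give
\[
h^{d/2}|v_j-m|\lesssim\|v^l-m\|_{L^2(U_i)}\lesssim h|v^l|_{H^1(U_i)} .
\]
Therefore $\|v_j-v^l\|_{L^2(\omega_i)}\lesssim h|v^l|_{H^1(U_i)}$. Multiply by $Q_{ij}$ and sum over $j$. For $i\in\Gamma_k$ and $z_i:=(Qv)_i$ we obtain
\begin{equation}\label{e:freeze}
\Big\|z_i-\sum_lq_{il}v^l\Big\|_{L^2(\omega_i)}\lesssim h\sum_l|v^l|_{H^1(U_i)} .
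\end{equation}

In case (ii), $q_{il}\ne0$ only if $\rho\lesssim h$ on $\omega_i$. So \eqref{e:freeze} gives, for a fixed $c$,
\[
h^{d-2}|z_i|^2\lesssim\sum_l\Big(|v^l|^2_{H^1(U_i)}+h^{-2}\|v^l\|^2_{L^2(\omega_i\cap\{\rho\le ch\})}\Big).
\]
Summing over $i$ and using the second bound of Lemma~\ref{l:hardy} proves (ii).

In case (i), we first extend the row sums into the patch. The map $x_i\mapsto q_{il}\rho(x_i)$, $i\in\Gamma_k$, has Lipschitz constant $O(1)$. This is clear for a pair with $q_{il}=q_{jl}$. For any other pair, either one index is not regular or the two points lie on different facets. In the latter case they are joined by a path in $\partial\Om k$ of length $\lesssim|x_i-x_j|$, which must meet $\Sigma_k$. Since $|x_i-x_j|\gtrsim h$, both cases give $\rho(x_i)+\rho(x_j)\lesssim|x_i-x_j|$, which suffices.

A real Lipschitz function on a subset of $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant \cite{McS}. Write this extension as $\theta_l\rho$, so that $\theta_l(x_i)=q_{il}$. Every $x$ is within $O(\rho(x))$ of some $x_i$ with $i\in\Gamma_k$, and hence $|\theta_l|\lesssim1$. It follows that
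\begin{equation}\label{e:theta}
\rho(x)|\theta_l(x)-\theta_l(y)|\le|(\theta_l\rho)(x)-(\theta_l\rho)(y)|+|\theta_l(y)|\,|\rho(x)-\rho(y)|\lesssim|x-y| .
\end{equation}

For $i\in I_k\setminus\Gamma_k$, put $q_{il}:=\theta_l(x_i)$ and let $z_i$ be the mean of $\sum_lq_{il}v^l$ on $U_i$. By the Poincar\'e inequality, \eqref{e:freeze} now holds for all $i\in I_k$. Set $g:=\sum_l\theta_lv^l$. Since $\sum_i\nabla\varphi_i=0$, the field $z=\sum_iz_i\varphi_i$ satisfies $\nabla z=\sum_i(z_i-g)\nabla\varphi_i^T$. By \eqref{e:theta}, we have $|\theta_l-q_{il}|\lesssim h/\rho$ on $\omega_i$. Together with \eqref{e:freeze} and Lemma~\ref{l:hardy}, this gives
\[
|z|^2_{H^1(\Om k)}\lesssim h^{-2}\sum_{i\in I_k}\|z_i-g\|^2_{L^2(\omega_i)}
\lesssim\sum_l\Big(|v^l|^2_{H^1(\mathbb R^d)}+\int_{\Om k}\frac{|v^l|^2}{\rho^2}\Big)\lesssim L^2\|v\|^2_{(k)} .\qedhere
\]
\end{proof}

Next we control the rigid motions. This does not use Assumption~\ref{a:B}(c).

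\begin{lemma}\label{l:coarse}
\leavevmode
\begin{enumerate}
\item[(i)] If $Bu\in Y$, there are rigid motions $s^k$ of $\mathbb R^d$ with $\sum_k\|u-s^k\|^2_{(k)}\lesssim|u|_A^2$. Moreover, $s^k=0$ whenever a patch $\Om l$ with $l\sim k$ touches $\overline{\partial\Omega_D}$.
\item[(ii)] If $z\in X$, or if $z_\Gamma=B_\Gamma^T\chi$ with $\chi\in Y$, then $\|z\|_1\lesssim|z|_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $[v]$ denote the jump of $v$ on a shared facet and its trace on a Dirichlet facet. The field $e=B^T(BB^T)^{-1}Bv$ satisfies $v-e\in\ker B$, so $[v]=[e]$. Summing over these facets and using \eqref{e:norms},
\begin{equation}\label{e:jump}
\sum_F\|[v]\|^2_{L^2(F)}\lesssim h^{d-1}|e|^2\lesssim h^{d-1}|Bv|^2 .
\end{equation}
Split $u=w+r$ as in \eqref{e:korn}. Since $Bu\perp Br$, we have $|Br|\le|Bw|\lesssim|w_\Gamma|$. Thus
\[
\sum_F\|[r]\|^2_{L^2(F)}\lesssim\|w\|_1^2\lesssim|u|_A^2 .
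\]
Let $r^l$ be the rigid motion equal to $r$ on $\Om l$. Take $s^k=0$ where this is prescribed, and $s^k=r^k$ otherwise. For $l\sim k$, follow a chain of shared faces from $\Om l$ to a Dirichlet facet in the first case, and to $\Om k$ in the second. This writes $r^l-s^k$ as a sum of boundedly many rigid motions, each equal to $\pm[r]$ on a nearby facet. Apply \eqref{e:rigid} to each of them, sum over $k$ and $l$, and add the bound for $w$.

(ii) Split $z=w+r$ as in \eqref{e:korn}. If $z\in X$, then $z\perp r$ and so $|z|\le|w|$. Hence $\|z\|_{L^2}\lesssim\|w\|_{L^2}$, and \eqref{e:korn} gives the claim. In the other case $z_\Gamma\perp r_\Gamma$, so $|r_\Gamma|\le|w_\Gamma|$. Then \eqref{e:rigid} and \eqref{e:norms} give $\|r\|_1^2\lesssim h^{d-1}|r_\Gamma|^2\lesssim\|w\|_1^2\lesssim|z|_A^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Reduction to two energies.} For $\chi\in Y$ let
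\[
\D(\chi):=|B^T\chi|_S^2,\qquad \E(\chi):=\min\{|u|_A^2:Bu=\chi\},
\]
and let $\sigma_{\min}$, $\sigma_{\max}$ be the extreme values of $\D/\E$. The form $\D$ is positive definite by Lemma~\ref{l:coarse}(ii), and it is equivalent to the second block of $\mathcal B^{-1}$ by \eqref{e:hS}.

The inverse of the first block has the quadratic form $w^TP_Aw$ in the first interpretation, and $\min_{r\in\ker A}(w+r)^TP_A(w+r)$ in the second. These are $\simeq|w|_A^2$ on $X$, by Lemma~\ref{l:coarse}(ii) and \eqref{e:korn}. By the min-max principle, passing to an equivalent preconditioner changes each eigenvalue by a bounded factor. So we may take the two blocks to be $(A|_X)^{-1}$ and the operator of $\D$.

The map $K:=\mathcal P_\chi B:X\to Y$ is onto, and $Kw=\chi$ holds exactly when $B(w+r)=\chi$ for some $r\in\ker A$. Therefore $\E$ is the quadratic form of $(KA^{-1}K^T)^{-1}$. Eliminating the first unknown shows that the eigenvalues $\tau$ of $\mathcal B^{-1}\mathcal A$ are $1$ and the roots of $\tau(\tau-1)=\sigma$, where $\sigma$ runs over the eigenvalues of $\D$ relative to $\E$. Hence
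\begin{equation}\label{e:kappa}
\kappa(\mathcal B^{-1}\mathcal A)\simeq\frac{1+\sqrt{\sigma_{\max}}}{\min\{1,\sigma_{\min}\}} .
\end{equation}
It remains to show that $\sigma_{\max}\lesssim L^2$ and $\sigma_{\min}\gtrsim L^{-1}$.

\emph{Row sums.} The matrices $Q:=B^TB$ and $N:=Q^2-Q$ are local. At regular indices, the patchwise row sums of $Q$ are
\[
0,\qquad 1,\qquad \frac1{1+\gamma_F}\begin{bmatrix}1&-1\\-\gamma_F&\gamma_F\end{bmatrix}
\]
on Neumann, Dirichlet and shared facets respectively. In the last array, rows and columns refer to the finer and the coarser side. So Lemma~\ref{l:local}(i) applies to $Q$. After enlarging $c_0$, the corresponding arrays for $Q^2$ are the squares of these. All three are idempotent, so Lemma~\ref{l:local}(ii) applies to $N$.

\emph{Upper bound.} Let $u$ attain $\E(\chi)$, and take $s^k$ from Lemma~\ref{l:coarse}(i). By Assumption~\ref{a:B}(b), $Qs^k$ vanishes on $\Gamma_k$. So $B^T\chi=Qu$ equals $Q(u-s^k)$ on $\Gamma_k$, and Lemma~\ref{l:local}(i) yields
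\begin{equation}\label{e:upper}
\D(\chi)=|Qu|_S^2\lesssim L^2\sum_k\|u-s^k\|^2_{(k)}\lesssim L^2\E(\chi).
\end{equation}

\emph{Lower bound.} Let $z$ satisfy $z_\Gamma=B_\Gamma^T\chi$ and $|z|_A^2=\D(\chi)$. Put $e:=B^T(BB^T)^{-1}(Bz-\chi)$, so that $B(z-e)=\chi$. From $Bz=BB^T\chi$ we get $Nz=B^TBB^T(Bz-\chi)$, and hence $|e|\simeq|Nz|$ by Assumption~\ref{a:B}(a). By \eqref{e:norms}, Lemma~\ref{l:local}(ii) and Lemma~\ref{l:coarse}(ii),
\[
\E(\chi)\le|z-e|_A^2\lesssim|z|_A^2+h^{d-2}|Nz|^2\lesssim L\|z\|_1^2\lesssim L\,\D(\chi).\qedhere
\]
\end{proof}

The experiments in \cite{BMST} use a scaled preconditioner. For it the normalization is unnecessary and the exponent drops to one.

\begin{cor}\label{c:scaled}
Let Assumption~\ref{a:geo} hold and let $B$ satisfy Assumption~\ref{a:B}(a). Suppose that some constraint matrix $B_0$ satisfies all of Assumption~\ref{a:B}, as is always the case on matching meshes. Assume \eqref{e:hA}, and \eqref{e:hS} with $B^T(BB^T)^{-1}\chi$ in place of $B^T\chi$. Then $\kappa(\mathcal B^{-1}\mathcal A)\lesssim L$.
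\end{cor}

\begin{proof}
Let $\Pi:=B^T(BB^T)^{-1}B$ and let $u$ attain $\E(\chi)$. Now $\D(\chi)=|\Pi u|_S^2$, which is at least $\E(\chi)$ because $B\Pi u=\chi$. Form $Q$ and $N$ from $B_0$. The vector $(Q-\Pi)u$ lies in the range of $Q$, and $Q$ maps it to $Nu$, so its norm is $\simeq|Nu|$. Also $Ns^k$ vanishes on $\Gamma_k$, by Assumption~\ref{a:B}(b). Lemma~\ref{l:local}(ii) and Lemma~\ref{l:coarse}(i) then give $|(Q-\Pi)u|_S^2\lesssim h^{d-2}|Nu|^2\lesssim L\,\E(\chi)$. With the bound for $|Qu|_S$ in \eqref{e:upper}, we get $\E\le\D\lesssim L^2\E$. Now apply \eqref{e:kappa}.
\end{proof}

\section{Solving the local problems}\label{s:loc}

The exact solvers $P_A=A+D_HM$ and $P_S=B_\Gamma SB_\Gamma^T$ satisfy \eqref{e:hA} and \eqref{e:hS} trivially. The FD solvers of \cite{BMST} are built from block-diagonal matrices $\widehat A$ and $\widehat M$. With $\widehat v=v\circ\mathcal F^{(k)}$, their quadratic forms on the $k$-th patch are $(\operatorname{diam}\Om k)^{d-2}$ times
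\[
\mu|\widehat v|^2_{H^1(\widehat\Omega)}+(\lambda+\mu)\sum_{m=1}^d\|\partial_m\widehat v_m\|^2_{L^2(\widehat\Omega)}
\qquad\text{and}\qquad\|\widehat v\|^2_{L^2(\widehat\Omega)},
\]
where $\widehat v_m$ is the $m$-th component. Let $\widehat S$ be the Schur complement of $\widehat A$ on the boundary indices.

\begin{prop}[{cf.\ \cite[Proposition 1]{BMST}}]\label{p:fd}
Under Assumption~\ref{a:geo}, $P_A=\widehat A+\widehat M$ satisfies \eqref{e:hA} on all of $\mathcal V_h$, and $P_S=B_\Gamma\widehat SB_\Gamma^T$ satisfies \eqref{e:hS}. The four constants are independent of $h$ and $H$, and $a_0$, $a_1$, $s_0$ are also independent of $p$.
\end{prop}

\begin{proof}
A change of variables gives $v^T\widehat Av\simeq\sum_k|v|^2_{H^1(\Om k)}$ and $v^T\widehat Mv\simeq\|v\|^2_{L^2(\Omega)}$. So \eqref{e:hA} is the second part of \eqref{e:korn}. Also $A\lesssim\widehat A$, and minimizing over the interior coefficients gives $S\lesssim\widehat S$. None of this involves $p$. Finally, let $z$ be the extension of $B_\Gamma^T\chi$ that minimizes $|z|_A$. By Lemma~\ref{l:coarse}(ii), $\chi^TP_S\chi\le z^T\widehat Az\lesssim\|z\|_1^2\lesssim|B^T\chi|_S^2$.
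\end{proof}

\section{Counterexamples}\label{s:ex}

This section is not needed for the proofs above. It shows that neither condition in Assumption~\ref{a:B}(c) can be omitted, and that $s_1$ in Proposition~\ref{p:fd} depends on $p$.

Throughout, $d=2$, the coordinates are $(x,y)$, and $\partial\Omega_D=\partial\Omega$. The first two examples use $p=1$, exact local solvers, and the patches $\Om1=(-1,0)\times(0,1)$ and $\Om2=(0,1)^2$ with common side $F$. There $h$ denotes the mesh step and is small. Lemma~\ref{l:coarse}, \eqref{e:jump} and \eqref{e:kappa} remain available, since they use only part (a) of Assumption~\ref{a:B}.

\paragraph{Unnormalized constraints.}
Take matching uniform meshes. Use the rows $v_i$ at the nodes on $\partial\Omega$, and $v^{(2)}_i-v^{(1)}_i$ at the interior nodes of $F$. We claim that $\kappa\gtrsim L^3$.

On $\Om2$ let $v$ interpolate $(-\log(h+\sqrt{x^2+y^2}),\,0)$, and on $\Om1$ put $v(x,y)=-v(-x,y)$. Then $\|v\|_1^2\lesssim L$, and $h\sum|v_i|\lesssim1$ with the sum over boundary indices. For $\beta\in\{1,2\}$, define $\chi$ by $B^T\chi=v$ at the nodes on $\partial\Omega$ and $B^T\chi=\beta v$ at the interior nodes of $F$.

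To obtain $\chi\in Y$, add to $v$ on each patch the interpolant of $\zeta s$, where $\zeta=(|x|-\frac12)_+$ and $s$ is rigid. The equations for $s$ have a bounded right-hand side and the uniformly positive definite form $h\sum_{i\in\Gamma_k}\zeta(x_i)|s(x_i)|^2$. So $s$ is bounded, and still $\|v\|_1^2\lesssim L$.

Suppose a field $g$ on $\Om2$ satisfies $|g(t,0)-g(0,t)|=|v(t,0)|$ for $h\le t\le\frac12$. The Cauchy--Schwarz inequality on quarter circles gives
\begin{equation}\label{e:corner}
|g|^2_{H^1(\Om2)}\ge\frac2\pi\int_h^{1/2}|v(t,0)|^2\,\frac{dt}t\gtrsim L^3 .
\end{equation}
For $\beta=2$ we have $\chi=Bv$, so $\E(\chi)\lesssim L$. Every extension of $B_\Gamma^T\chi$ satisfies \eqref{e:corner}, so $\D(\chi)\gtrsim L^3$ by Lemma~\ref{l:coarse}(ii).

For $\beta=1$ we have $\D(\chi)\lesssim L$. If $Bu=\chi$, then $g(x,y)=u(x,y)-u(-x,y)$ equals $2v$ at $(t,0)$ and $v$ at $(0,t)$ for $h\le t\le\frac12$. So $\E(\chi)\gtrsim L^3$, by \eqref{e:corner} and Lemma~\ref{l:coarse}(i) with $s^k=0$.

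Thus $\sigma_{\max}\gtrsim L^2$ and $\sigma_{\min}\lesssim L^{-2}$, and \eqref{e:kappa} gives the claim.

\paragraph{Unevenly nested meshes.}
Start from the same meshes and bisect every third knot span of $\Om2$ in the $y$ direction. The column sums $\gamma_b$ of $T$ then repeat the values $\frac32,\frac32,1$. We claim that $\kappa\gtrsim h^{-1/2}$ for every $B$ satisfying Assumption~\ref{a:B}(a).

Let $\chi\in Y$ and let $z$ be the minimal-energy extension of $B_\Gamma^T\chi$. The squared differences of adjacent nodal values within the patches sum to $O(\|z\|_1^2)$, which is $O(\D(\chi))$. Since $B^T\chi\perp\ker B$, we have $z^{(1)}_b=-\sum_aT_{ab}z^{(2)}_a$ at each interior coarse node $x_b$ of $F$. So $z^{(1)}(x_b)+\gamma_bz^{(2)}(x_b)$ is a combination of nearby differences. Subtracting two consecutive relations with unequal $\gamma_b$ shows the same for $z^{(2)}(x_b)$. Hence every nodal value on $F$ is a bounded combination of boundedly many nearby differences. The vector $z_F$ of these values therefore satisfies $|z_F|^2\lesssim\D(\chi)$.

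Let $u=0$ on $\Om2$, and on $\Om1$ let $u$ interpolate $((1+x)y(1-y)P(y),\,0)$. Choose the polynomial $P$ of degree at most $6$ and unit $L^2(0,1)$ norm so that the six linear conditions $\chi:=Bu\in Y$ hold. Then $\E(\chi)\lesssim1$, while \eqref{e:jump} gives
\[
h^{-1}\lesssim|\chi|^2=z_\Gamma^Tu_\Gamma\lesssim h^{-1/2}|z_F| .
\]
So $\D(\chi)\gtrsim h^{-1}$, and \eqref{e:kappa} gives the claim.

\paragraph{Dependence on the degree.}
In \cite[Proposition 1]{BMST}, $s_1$ is also asserted to be independent of $p$. We show that $s_1\gtrsim p^2$ on a fixed mesh. In this paragraph the hidden constants do not depend on $p$.

Take the unit square as a single patch, $B_\Gamma=I$, simple knots at $\frac16,\dots,\frac56$, and $p$ large and even. Let $\phi(x)=C_p(1-2x)-1$, where $C_p$ is the Chebyshev polynomial of the first kind. Then $\phi(0)=\phi(1)=0$, $|\phi|\le2$, $|\phi'|\le2p^2$, and $|\phi^{(j)}(0)|\simeq p^{2j}$ for $1\le j\le4$. The B-spline coefficients of $\phi$ are values of its blossom. So $\phi_1=0$ and
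\[
\phi_{m+1}=\sum_{j=1}^m\frac{(p-j)!}{p!}\,\phi^{(j)}(0)\,e_j\big(\tfrac16,\dots,\tfrac m6\big),\qquad1\le m\le4,
\]
where $e_j$ is the $j$-th elementary symmetric polynomial. Hence $|\phi_{m+1}|\simeq p^m$. The integral of a B-spline is the length of its support divided by $p+1$. Using the symmetry of $\phi$, we find
\[
\sum_i\phi_i=(p+1)\int_0^1\phi+2\sum_{i=1}^5\big(1-\tfrac i6\big)\phi_i,\qquad\text{so}\qquad\Big|\sum_i\phi_i\Big|\simeq p^4 .
\]

Let $v=(\phi(x)(y-\frac12),\,0)$ and $r=(y-\frac12,\,\frac12-x)$. By symmetry, $v_\Gamma$ and $r_\Gamma$ are orthogonal to the translations. Also $v_\Gamma^Tr_\Gamma=\frac12\sum_i\phi_i$ and $|r_\Gamma|^2\simeq p$. So $\chi:=v_\Gamma-tr_\Gamma$ lies in $Y$ for some $t$ with $|t|\simeq p^3$.

Since $r$ is rigid, $|\chi|_S=|v|_S\lesssim p^2$. Since $r$ is harmonic, it minimizes the $H^1$ seminorm for its trace, and so $|r|_{\widehat S}\gtrsim1$. Hence $|\chi|_{\widehat S}\ge|t|\,|r|_{\widehat S}-|v|_{\widehat S}\gtrsim p^3$, which gives $s_1\gtrsim p^2$.

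\section{Conclusions}\label{s:con}

Under Assumptions~\ref{a:geo} and~\ref{a:B}, the bound of \cite{BMST} follows from one Hardy inequality and one estimate for local matrices. The upper bound uses that the patchwise row sums of $B^TB$ are constant on each facet away from its boundary. The lower bound uses that they form an idempotent array. The counterexamples show that the bound can fail when the constraints are unnormalized or the refinement is uneven. The scaling of Corollary~\ref{c:scaled} repairs the first defect. We have not tracked the dependence on $p$ of the constant in Theorem~\ref{t:main}.

\end{document}
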